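# SHORT PROOFS OF TWO THEOREMS ON NUMERICAL STABILITY FOR NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Short proofs are given for two theorems of Woźniakowski on iterations near a simple zero of a function $F$ with a Lipschitz derivative. The first characterizes numerical stability (for convergence exponent at least two) and well-behavior of a stationary iteration. The second states that Newton iteration is well-behaved if the initial error and the relative precision $\zeta$ are small, $F$ is evaluated by a well-behaved algorithm, and the errors in the derivative and in the linear solver are of order $\zeta$. Each well-behavior result is obtained from one Taylor expansion. Two assumptions used tacitly in the original proof of the first theorem, on locality and on iterations with memory, are made explicit.

## 1. INTRODUCTION

In floating point arithmetic an iteration for $F(x;d)=0$ cannot be expected to converge, and other criteria of success are needed. Woźniakowski (1975) introduced two. Numerical stability asks that the final error be comparable with the effect of rounding the solution and the data $d$. Well-behavior asks that small relative changes in the iterate and in $d$ reduce the residual to $O(\zeta^2)$. His Theorem 4.1 characterizes both properties for stationary iterations, and his Theorem 5.1 deduces that Newton iteration is locally well-behaved. We prove both theorems, under the same numbers. His results on secant iteration are not treated.

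Sections 2 and 3 give the setting and the standard estimates near a simple zero. In Section 4 we show that each characterization compares two numbers whose difference is of higher order. Both directions then follow at once. The original proof of the well-behavior criterion treats the directions separately. It uses stability for one, convergence of Newton iteration for the other, and a splitting of the perturbations for each. None of these is needed here.

Section 5 is independent of Section 4. The original proof for Newton iteration expands the errors of evaluation and inversion, assembles the error of one step, reduces it to the form required by Theorem 4.1, and expands again to identify the perturbations. We leave the evaluation error inside the arguments of $F$. The computed step is then, up to a relative error $O(\zeta)$, a Newton step for the perturbed problem. Its residual is of second order, and this one estimate gives both the decay of the error and well-behavior.

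Studying a Newton step through its residual is the idea of inexact Newton methods (Dembo, Eisenstat and Steihaug (1982)), which Ypma (1983) applied to rounding errors. The error recurrence obtained in Section 5 is well known (see Woźniakowski (1975), Dennis and Walker (1984), Kelley (1995)). Explicit bounds are given by Tisseur (2001), Kjelgaard Mikkelsen et al. (2023) and Brisebarre et al. (2026). These later bounds concern the error or residual for the unperturbed problem, rather than an $O(\zeta^2)$ residual for perturbed data. The closest earlier proofs known to us are therefore Woźniakowski's, and we retain his induction keeping the iterates of Section 4 in a ball.

Our statement of Theorem 4.1 spells out two assumptions that the original proof uses. The convergence bound must apply at every step, whether or not the past errors are monotone. For well-behavior, the neighborhood or the step errors must be sufficiently small. Example 4.1 shows that the criterion is false without such a restriction.

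## 2. DATA VECTOR

Let $F(x;d)\in\mathbb C^N$, where $x\in\mathbb C^N$ and $d\in\mathbb C^m$ is the data vector. The vector norms are arbitrary, matrices have the induced norms, and a pair $(x,d)$ has norm $\|x\|+\|d\|$. We write $F(x)$, $F'(x)$ and $F_d'(x)$ for the value and the two partial derivatives at $(x;d)$, and $DF$ for the full derivative. Throughout,

$$F(\alpha)=0,\qquad F'(\alpha)\text{ is invertible},\qquad DF\text{ has Lipschitz constant }L\text{ near }(\alpha,d).$$

The relative precision $\zeta$ is assumed sufficiently small. Constants in the "$O$" notation may depend on the problem and on the constants in the hypotheses, but not on $\zeta$ or on the step number $k$. The meaning of "large $k$" may depend on $\zeta$.

An algorithm for evaluating $F$ is called well-behaved if

$$fl(F(x))=(I+\Delta F)\,F(x+\Delta x;\,d+\Delta d),\tag{2.1}$$

$$\|\Delta F\|\le K_F\zeta,\qquad \|\Delta x\|\le K_x\zeta\|x\|,\qquad \|\Delta d\|\le K_d\zeta\|d\|,$$

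with constants depending only on $N$ and $m$. This property is used only in Section 5.

## 3. ERROR AND RESIDUAL

Let $B=2\|F'(\alpha)^{-1}\|$. Fix $r>0$ such that $4BLr\le1$ and the Lipschitz condition holds in the closed ball $U$ of radius $2r$ about $(\alpha,d)$. Thus $r$ depends only on the problem. Both $F$ and $DF$ are bounded and Lipschitz on $U$, and Taylor's formula gives

$$\|F(p+v)-F(p)-DF(p)v\|\le\tfrac12L\|v\|^2\qquad(p,\ p+v\in U).\tag{3.1}$$

**Lemma 3.1**

Let $\|x-\alpha\|\le\frac32r$, let $A=F'(x)+O(\zeta)$, and let $a,h=O(\zeta)$. Then $A$ is invertible, and

$$\|A^{-1}\|\le B,\tag{3.2}$$

$$\|x-\alpha\|\le B\,\|F(x+a;\,d+h)\|+O(\zeta).\tag{3.3}$$

**Proof**

Since $\|F'(\alpha)v\|\ge2\|v\|/B$, every matrix within distance $1/B$ of $F'(\alpha)$ has an inverse of norm at most $B$. As $\frac32Lr<1/B$, this applies to $A$ and to the mean $\bar A$ of $F'$ over the segment from $\alpha$ to $x$. Finally, $\bar A(x-\alpha)=F(x)=F(x+a;d+h)+O(\zeta)$. ∎

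## 4. NUMERICAL STABILITY AND WELL-BEHAVIOR OF ITERATIONS

For a computed sequence $\{x_k\}$ put $e_k=\|x_k-\alpha\|$ and $e=\limsup e_k$. Fix constants $k_1,\dots,k_4$ depending only on $N$ and $m$, and let

$$\beta=\zeta\left(k_1\|\alpha\|+k_2\|F'(\alpha)^{-1}F_d'(\alpha)\|\,\|d\|\right).$$

**Definition 4.1** (Woźniakowski (1975))

(i) The iteration is *numerically stable* if $e\le\beta+O(\zeta^2)$.

(ii) It is *well-behaved* if

$$\limsup\|F(x_k+\delta x_k;\,d+\delta d_k)\|=O(\zeta^2)$$

for some perturbations with $\|\delta x_k\|\le k_3\zeta\|x_k\|$ and $\|\delta d_k\|\le k_4\zeta\|d\|$ for large $k$. ∎

Consider a stationary iteration $\varphi$ which reuses $n\ge0$ old points. Let $\varphi_k=\varphi(x_k,\dots,x_{k-n};F)$ be the exact result of one step. The computed result is

$$x_{k+1}=\varphi_k+\xi_k\qquad(k\ge n),\tag{4.1}$$

and we put $\xi=\limsup\|\xi_k\|$. We assume that, for constants $C$, $\Gamma$ and $\nu\ge1$,

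$$\|\varphi_k-\alpha\|\le C\max_{0\le j\le n}e_{k-j}^{\,\nu}\qquad\text{whenever }e_k,\dots,e_{k-n}\le\Gamma.\tag{4.2}$$

This is implied by Woźniakowski's bound $C\prod_j e_{k-j}^{p_j}$, where $p_j\ge0$ and $\sum_j p_j=\nu$. He introduces that bound for monotone errors, but his proof applies it at every step, as we do. For $n=0$ there is no distinction.

**Theorem 4.1**

Let (4.1) and (4.2) hold with $q=C\Gamma^{\nu-1}<1$. Suppose that $e_0,\dots,e_n\le\Gamma$ and $\|\xi_k\|\le(1-q)\Gamma$ for all $k$.

(i) For $\nu\ge2$, the iteration is numerically stable iff $\xi\le\beta+O(\zeta^2)$.

(ii) Let $\Gamma\le r$ or, more generally, $\xi\le(1-q)r$. The iteration is well-behaved iff, for large $k$,

$$\xi_k=x_k-\varphi_k-F'(x_k)^{-1}\left\{F(x_k)+F'(x_k)\Delta x_k+F_d'(x_k)\Delta d_k\right\}+O(\zeta^2)\tag{4.3}$$

with some $\|\Delta x_k\|\le k_3\zeta\|x_k\|$ and $\|\Delta d_k\|\le k_4\zeta\|d\|$.

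The constants $k_i$ are the same on both sides of each equivalence.

**Proof**

By induction, $e_{k+1}\le q\Gamma+(1-q)\Gamma=\Gamma$ for all $k\ge n$. By (4.1), the numbers $e_{k+1}$ and $\|\xi_k\|$ differ by at most $\|\varphi_k-\alpha\|$. Taking upper limits and using (4.2), we get

$$|e-\xi|\le Ce^\nu\le qe,\qquad\text{and so}\qquad e\le\xi/(1-q).\tag{4.4}$$

(i) If either $e$ or $\xi$ is at most $\beta+O(\zeta^2)$, then (4.4) gives $e=O(\zeta)$ and hence $|e-\xi|=O(\zeta^2)$. So the other is at most $\beta+O(\zeta^2)$ too.

(ii) By (4.4), $e\le r$, so Section 3 applies for large $k$. For any sequences with $\|u_k\|\le k_3$ and $\|h_k\|\le k_4\zeta\|d\|$, define

$$R_k=F\big(x_{k+1}+\zeta\|x_{k+1}\|u_k;\ d+h_k\big),$$

$$T_k=F(x_k)+F'(x_k)\big(x_{k+1}-x_k+\zeta\|x_k\|u_k\big)+F_d'(x_k)h_k,$$

and let $\rho=\limsup\|R_k\|$, $\tau=\limsup\|T_k\|$.

Well-behavior means that $\rho=O(\zeta^2)$ for some choice of $u_k,h_k$. Since $\xi_k+\varphi_k=x_{k+1}$, condition (4.3) with $\Delta x_k=\zeta\|x_k\|u_k$ and $\Delta d_k=h_k$ reads $F'(x_k)^{-1}T_k=O(\zeta^2)$. As $F'(x_k)$ and its inverse are bounded, it means that $\tau=O(\zeta^2)$ for some choice.

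Now $T_k$ is the linear Taylor polynomial of $R_k$ at $(x_k,d)$, apart from the replacement of $\|x_{k+1}\|$ by $\|x_k\|$. That replacement costs $O(\zeta(e_k+e_{k+1}))$, and the Taylor increment has norm at most $e_k+e_{k+1}+O(\zeta)$. Thus (3.1) and (3.3) give

$$|\rho-\tau|\le2Le^2+O(\zeta e+\zeta^2),\qquad e\le B\rho+O(\zeta).\tag{4.5}$$

If either $\rho$ or $\tau$ is $O(\zeta^2)$, then

$$e\le2BLe^2+O(\zeta)\le\tfrac12e+O(\zeta).$$

Hence $e=O(\zeta)$, and (4.5) gives $|\rho-\tau|=O(\zeta^2)$. So the other is $O(\zeta^2)$ too. ∎

The smallness condition in (ii) holds for every admissible $\Gamma$ if $\xi$ tends to zero with $\zeta$, in particular if $\xi_k=O(\zeta)$. The original statement does not display such a condition. Its proof uses one when passing from $e_{k+1}=O(e_k^2)+O(\zeta)$ to $e_{k+1}=O(\zeta)$. The condition cannot simply be omitted.

**Example 4.1**

Let $F(x;d)=t-t^3$, where $t=x-d$ and $\alpha=d=1$. Let $\varphi$ consist of two steps of $x\mapsto x-F(x)$, so that $\varphi(x)-\alpha=t^9$. Take $n=0$, $C=1$, $\nu=9$, $\Gamma=\frac12$, and

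$$x_k=1+(-1)^k/\sqrt5.$$

Then $e_k<\Gamma$ and $|\xi_k|=(1+5^{-4})/\sqrt5<0.45<(1-q)\Gamma$, so all the other hypotheses hold. The sequence is a cycle of exact Newton iteration, and therefore satisfies (4.3) with $\Delta x_k=\Delta d_k=0$. But $|F(x_k)|=4/(5\sqrt5)$ for all $k$, so it is not well-behaved. ∎

## 5. NEWTON ITERATION

A computed Newton step consists of evaluating $F$ and $F'$, solving a linear system, and subtracting. We use Woźniakowski's model:

$$\big(F'(x_k)+\delta F_k'+E_k\big)z_k=(I+\Delta F_k)\,F(x_k+\Delta x_k;\,d+\Delta d_k),\tag{5.1}$$

$$x_{k+1}=(I+\delta I_k)(x_k-z_k).\tag{5.2}$$

Here $\Delta F_k,\Delta x_k,\Delta d_k$ obey the bounds in (2.1), and $\|\delta I_k\|\le C_1\zeta$, where $C_1$ depends on the norm. The error $\delta F_k'$ in the derivative and the backward error $E_k$ of the solver are $O(\zeta)$, with arbitrary constants. These bounds are assumed uniformly for $x_k$ near $\alpha$.

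**Theorem 5.1**

Under these assumptions there is $r_0>0$, independent of $\zeta$, with the following property. If $e_0\le r_0$ and $\zeta$ is small, then all Newton steps are defined, $e=O(\zeta)$, and

$$F(x_{k+1}+\Delta x_k-\delta I_kx_k;\ d+\Delta d_k)=O(e_k^2+\zeta^2)\qquad\text{for all }k.\tag{5.3}$$

In particular,

$$\limsup\|F(x_{k+1}+\Delta x_k-\delta I_kx_k;\ d+\Delta d_k)\|=O(\zeta^2),\tag{5.4}$$

and the iteration is well-behaved with $k_3=K_x+C_1$ and $k_4=K_d$.

**Proof**

Suppose that $e_k\le r_0\le r$, and put

$$G=F(\,\cdot\,;d+\Delta d_k),\qquad y=x_k+\Delta x_k,\qquad w=(I+\delta I_k)z_k.$$

By (5.2), the left side of (5.3) is exactly $G(y-w)$. Equation (5.1) says that $Aw=G(y)$, where

$$A=(I+\Delta F_k)^{-1}\big(F'(x_k)+\delta F_k'+E_k\big)(I+\delta I_k)^{-1}=F'(x_k)+O(\zeta)=G'(y)+O(\zeta).$$

By (3.2) the step is defined and $w=A^{-1}G(y)=O(e_k+\zeta)$. Since $x_{k+1}=x_k-w+O(\zeta)$, we have $e_{k+1}\le r$ if $r_0$ is small. Taylor's formula now gives

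$$G(y-w)=\big(A-G'(y)\big)w+O(\|w\|^2)=O(e_k^2+\zeta^2),$$

which is (5.3).

By (3.3) it follows that $e_{k+1}\le M(e_k^2+\zeta)$, with $M$ independent of $r_0$. Decrease $r_0$ so that $Mr_0\le\frac12$. Then, for small $\zeta$,

$$e_{k+1}\le\tfrac12e_k+M\zeta\le r_0.$$

So the argument applies at every step, $e\le2M\zeta$, and (5.4) follows.

To match Definition 4.1, write $\Delta x_k-\delta I_kx_k=\zeta\|x_k\|u_k$ with $\|u_k\|\le K_x+C_1$. Take $\delta x_{k+1}=\zeta\|x_{k+1}\|u_k$ and $\delta d_{k+1}=\Delta d_k$. This changes the argument in (5.4) by $O(\zeta(e_k+e_{k+1}))$, which is $O(\zeta^2)$ for large $k$. ∎

Estimate (5.4) is formula (5.9) of Woźniakowski (1975), with the same perturbations. Numerical stability follows from it as usual. Since $e=O(\zeta)$, expanding (5.4) at $(\alpha,d)$ gives

$$x_{k+1}-\alpha=\delta I_kx_k-\Delta x_k-F'(\alpha)^{-1}F_d'(\alpha)\Delta d_k+O(\zeta^2)$$

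for large $k$. Hence $e\le\beta+O(\zeta^2)$ with $k_1=K_x+C_1$ and $k_2=K_d$.
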